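# Signal Thresholds of Iterative Feature Screening for Varying Coefficient Models with Independent Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how weak a signal can be found by $R$ steps of feature screening in a varying coefficient model, for every fixed $R$. The predictors and noise are independent standard normal, the index is uniform, and at most $s$ coefficient functions are nonzero, each with $\alpha\ge1$ bounded derivatives. We assume $p\ge n^5$, $s\log p\le n/\log^2n$, and a screened model size between $s$ and $n$. We prove a lower bound for all procedures that score each candidate using its own observations, the response, the index and the predictors selected earlier. The least favorable coefficients live on nested random subsets of the index range. A multiscale procedure attains the bound up to powers of $\log n$, and we also find the optimal exponent for unrestricted procedures. For $\alpha=2$, $s=n^{\theta}$ and $\log p=n^{o(1)}$, two steps attain the unrestricted exponent exactly when $\theta\le69/149$. Eleven steps attain it for every $\theta<1$, and ten do not when $\theta\ge4/5$. For $\alpha=2$, $\theta=4/5$ and $\log p=n^\xi$ with $1/41\le\xi<1/5$, no fixed number of steps attains it.

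**Key Words:** Iterative screening, minimax lower bound, sure screening property, varying coefficient models.

## 1. Introduction

Varying coefficient models allow the effect of a predictor, such as a genetic marker, to change with an index such as age. When predictors far outnumber observations, they are usually screened before a model is fitted. Liu, Li and Wu (2013) proposed ranking them by mean squared conditional correlation (CC-SIS), and proved sure screening when this utility is at least of order $n^{-\kappa}$ with $\kappa<1/3$. They suggested keeping about $n^{4/5}/\log n$ predictors. They also gave an iterative version (ICC-SIS) and remarked that two steps tend to be enough in practice. We ask how much any change of utility, together with any fixed number of iterations, can improve on this approach.

Several sufficient conditions are known. Fan and Lv (2008) introduced iterative screening for linear models, and Zhang, Jiang and Lan (2018) proved its sure screening property after polynomially many steps. For varying coefficient models, Fan, Ma and Dai (2014) analyzed spline-based marginal screening and proposed iterative versions, and Cheng, Honda and Zhang (2016) proved screening consistency of forward selection.

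The closest lower bounds address different questions. Klopp and Pensky (2015) obtained minimax estimation rates for sparse varying coefficient models. Ingster and Lepski (2003) and Butucea and Stepanova (2017) found detection and selection boundaries in white noise models, where one component does not interfere with another. Zhu (2026) gave a list-size lower bound for screening at a single time point. None of these bounds depends on a number of steps. Celentano, Montanari and Wu (2020) bounded the error of first order methods after a given number of iterations, in parametric models with $p$ proportional to $n$.

Iteration helps because active predictors that have not yet been selected act as noise. In a varying coefficient model, the variance of this noise is a function of the index. The predictors missed at one step may all act on the same small part of the index range, and hide weaker predictors there at the next step. We show that the worst case repeats this at every step, along the generations of a random Cantor-type set. Our main contribution is the resulting lower bound, with a procedure that matches it up to powers of $\log n$. Both are proved for independent Gaussian predictors, under conditions (C1)–(C3) below.

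The proofs use several existing ideas. Priors with random signs and locations are standard in minimax testing (Baraud, 2002; Ingster and Suslina, 2003). A random partition that can be uncovered only one layer per round was used by Balkanski and Singer (2018) for submodular maximization. Sparse detection under unequal variances was studied by Laurent, Loubes and Marteau (2012) and Chhor, Mukherjee and Sen (2022). Our bound for unrestricted procedures uses a counting argument as in Wang, Wainwright and Ramchandran (2010). It also uses the observation of Ramesh, Murthy and Tyagi (2019) that active predictors mask one another when a block has fewer observations than active predictors.

Section 2 defines the procedures and states the thresholds. Section 3 computes the number of steps needed and gives an example with correlated predictors. Section 4 concludes, and the appendices contain the proofs.

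## 2. Thresholds for Iterative Screening

We observe $n$ independent copies of $(u,\mathbf x,y)$, where

$$y=\sum_{j=1}^p\beta_j(u)x_j+\varepsilon. \tag{2.1}$$

Let $\mathcal M_*=\{j:\beta_j\not\equiv0\}$, and let $X_j\in\mathbb R^n$ hold the observations of $x_j$.

An *$R$-step procedure of size $d$* builds sets $\emptyset=S_0\subset S_1\subset\dots\subset S_R$. Its *history* before step $t$ consists of all $(u_i,y_i)$, the sets $S_1,\dots,S_{t-1}$, the columns $X_j$ with $j\in S_{t-1}$, and an independent random seed. At step $t$, each $j\notin S_{t-1}$ receives a score, which is any measurable function of $j$, $X_j$ and the history. The history also determines an integer $d_t\le d-|S_{t-1}|$. Among the predictors with positive scores, the $d_t$ highest are added, or all of them if there are fewer. Ties are broken by index.

**Remark.** CC-SIS is a one-step procedure. ICC-SIS, forward selection and iterated screening of residuals belong to the class, with any smoother and with bandwidths chosen separately for each predictor. Penalized refitting and deletion are allowed, since $S_t$ may be taken to be the set of all predictors admitted so far. Methods that fit all $p$ predictors jointly are outside the class, and are covered by Theorem 2.

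We next describe a procedure that attains the lower bounds. Put $\lambda=\log p$. A *bin* is a dyadic subinterval of $[0,1]$. Let $h$ and $\ell_*$ be the largest powers of $1/2$ not exceeding $s\log^2n/n$ and $n^{-1/2}$, respectively. Here $s$ bounds the sparsity, and $\alpha$ below is the smoothness. Form $2R$ disjoint subsamples of size $\lfloor n/(2R)\rfloor$. Step $t$ is as follows.

1. On subsample $2t-1$, fit (2.1) by least squares with the predictors in $S_{t-1}$. Use coefficients that are polynomials of degree less than $\alpha$ on each bin of length $h$.

2. Compute the residuals $e_i$ of this fit on subsample $2t$. For each bin $I$ of length at least $\ell_*$, set
$$Q_I=\sum_{u_i\in I}e_i^2,\qquad Z_{jI}=Q_I^{-1/2}\sum_{u_i\in I}x_{ij}e_i .$$

3. Let $\mathcal C$ contain two kinds of collections of bins of a common length $\ell\ge\ell_*$: every nonempty collection of at most $\lambda$ bins, and, for each $M$, the $M$ bins with the largest $Q_I$. With $d_t=d-|S_{t-1}|$, use the score
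$$\max_{B\in\mathcal C}\frac{\sum_{I\in B}(Z_{jI}^2-1)}{\sqrt{|B|\lambda}+\lambda}-\log^2n. \tag{2.2}$$

Undefined quantities are set to zero. The maximum in (2.2) can be computed by sorting.

We work under the following conditions, with $R$ fixed and $n\to\infty$.

**(C1)** The variables $u\sim U(0,1)$, $\mathbf x\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent.

**(C2)** For a fixed integer $\alpha\ge1$, each $\beta_j$ lies in $\mathcal H=\{f\in C^\alpha[0,1]:\max_{0\le l\le\alpha}\|f^{(l)}\|_\infty\le1\}$.

**(C3)** $p\ge n^5$, $1\le s\le d\le n$ and $s\log p\le n/\log^2n$.

Under (C1) there is no confounding among predictors, so the lower bounds do not come from marginal cancellation. They apply to every larger model class. The case $\alpha=2$ corresponds to the smoothness used by Liu, Li and Wu (2013). Condition (C3) allows $\log p$ to be a power of $n$.

Let $\Theta(s,\delta)$ be the set of coefficient vectors satisfying (C2), $|\mathcal M_*|\le s$ and $\|\beta_j\|_2^2\ge\delta$ for all $j\in\mathcal M_*$. Define

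$$\eta=\frac sn,\quad r=\frac{2\alpha}{2\alpha+1},\quad q=\frac{4\alpha}{4\alpha+1},\quad b_t=(\lambda\eta)^{1-r^t},\quad v_*=\frac1n+\eta^{2\alpha+1}.$$

Set $\omega_0=E_0=G_0=0$, and for $t\ge1$,

$$\omega_t=\frac{\omega_{t-1}+1-r^t}{2},\quad E_t=\Big(1-\frac q2\Big)\{\omega_{t-1}+4\alpha(1-r^t)\},\quad G_t=1-\Big(1-\frac q2\Big)2^{1-t}.$$

The thresholds are built from

$$\Psi_R=\max_{0\le t\le R}\ b_{R-t}^{2\alpha+1}\Big(\frac{\eta}{b_{R-t}}\Big)^{E_t}\lambda^{G_t},\qquad \Psi_*=(\sqrt\lambda\,v_*)^q+\frac\lambda n+(\lambda\eta)^{2\alpha+1}. \tag{2.3}$$

Throughout, $c$ and $C$ are positive constants depending only on $\alpha$ and $R$.

**Theorem 1.** *(Lower Bound for $R$ Steps) Assume (C1)–(C3), $s>R$ and $\Psi_R\ge1/n$. For some $c>0$ and all large $n$, there is a prior on $\Theta(s,c\Psi_R)$ under which every $R$-step procedure of size $d$ satisfies*

$$P(\mathcal M_*\subset S_R)\le2s\sqrt d\,p^{-3/8}\le2n^{-3/8}.$$

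The prior does not depend on the procedure. Using all the data to choose among $K$ given procedures therefore multiplies the bound by at most $K$. If $s\le R$ or $\Psi_R<1/n$, then $\Psi_R\le R\Psi_*$ by Lemma 3 and (2.3), and the next theorem supplies the lower bound.

**Theorem 2.** *(Lower Bound for All Procedures) Assume (C1)–(C3). There is $C$ such that, if $\delta\le(\log n)^{-C}\Psi_*$, every possibly randomized estimator $\widehat{\mathcal M}$ with $|\widehat{\mathcal M}|\le d$ satisfies*

$$\inf_{\Theta(s,\delta)}P(\mathcal M_*\subset\widehat{\mathcal M})\to0 .$$

**Theorem 3.** *(Matching Upper Bound) Assume (C1)–(C3). There is $C$ such that, if $\delta\ge(\log n)^C(\Psi_R+\Psi_*)$, the procedure with score (2.2) satisfies*

$$\inf_{\Theta(s,\delta)}P(S_R=\mathcal M_*)\to1 .$$

Thus the threshold for sure screening in $R$ steps is $\Psi_R+\Psi_*$, up to powers of $\log n$. To this accuracy, keeping $n$ predictors is no better than keeping $s$.

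## 3. Examples and Extensions

In Sections 3.1 and 3.2, assume (C1)–(C3), $s=n^{\theta+o(1)}$ and $\log p=n^{\xi+o(1)}$, where $\theta,\xi\ge0$ and $\theta+\xi<1$. Write $\Psi_R+\Psi_*=n^{-\kappa_R+o(1)}$ and $\Psi_*=n^{-\kappa_*+o(1)}$. With $\bar\kappa=(2\alpha+1)(1-\theta-\xi)$,

$$\kappa_*=\min\big[\,1-\xi,\ \ q(1-\xi/2),\ \ q\{(2\alpha+1)(1-\theta)-\xi/2\},\ \ \bar\kappa\,\big].$$

Sure screening over $\Theta(s,n^{-\kappa})$ is possible in $R$ steps if $\kappa<\kappa_R$, and impossible if $\kappa>\kappa_R$.

### 3.1. The number of steps

**Corollary 1.** *In the setting above:*

*(a) If $\xi=0$, then $\kappa_R=\min\{\kappa_*,(1-\theta)E_R\}$.*

*(b) $\kappa_R\to\kappa_*$ as $R\to\infty$, so $\kappa_*$ is the optimal exponent among all procedures. Some finite $R$ has $\kappa_R=\kappa_*$ if and only if $\kappa_*<\bar\kappa$.*

**Example 1.** Let $\alpha=2$ and $\xi=0$. Solving the recursion for $\omega_t$ gives

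$$E_R=5-\frac5{27}\Big\{29\Big(\frac45\Big)^R-2^{1-R}\Big\},\qquad \kappa_*=\min\Big\{\frac89,\ \frac{40}9(1-\theta)\Big\}.$$

Here $E_{10}<40/9<E_{11}$. Hence eleven steps are optimal for every $\theta<1$, whereas $R\le10$ steps are optimal exactly when $\theta\le1-8/(9E_R)$.

*Table 1: Exponents for $\alpha=2$ and $\log p=n^{o(1)}$. Decimals are rounded.*

| $R$ | 1 | 2 | 3 | 4 | 5 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $E_R$ | 8/9 | 149/90 | 2.297 | 2.823 | 3.252 | 4.424 | 4.539 |
| Optimal for $\theta$ up to | 0 | 69/149 | 0.613 | 0.685 | 0.727 | 0.799 | any $\theta<1$ |

If the missed predictors produced noise of constant variance, iterating the usual testing rate would give the exponent $q+\dots+q^R$ and suggest that seven steps suffice. Theorem 1 rules this out.

**Example 2.** Let $\alpha=2$ and $\theta=4/5$, the exponent of the model size suggested by Liu, Li and Wu (2013). For $\xi=0$, the squared signals found by one, two and eleven steps have exponents $8/45$, $149/450$ and $8/9$. For general $\xi<1/5$, we have $\kappa_*=\min\{(8-4\xi)/9,\,1-5\xi\}$. A finite number of steps attains $\kappa_*$ if and only if $\xi<1/41$.

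### 3.2. Marginal screening

For one step the threshold is $(s\sqrt\lambda/n)^q+s\lambda/n$, up to powers of $\log n$. No marginal utility can do better.

Under (C1), the CC-SIS utility equals $\int\beta_j^2/(1+\sum_l\beta_l^2)$, which is of order $\|\beta_j\|_2^2$ when $s$ is bounded. For bounded $s$ and $\alpha=2$, the range $\kappa<1/3$ can therefore be replaced in this design by $\kappa<\min\{(8-4\xi)/9,\,1-\xi\}$, using score (2.2). No procedure goes further. This bounded-sparsity exponent is the white noise exponent of Ingster and Lepski (2003).

### 3.3. Correlated predictors

Theorem 3 does not extend to an unknown covariance matrix, even one close to the identity. The following example adapts the tridiagonal construction of Nesterov (2004).

**Example 3.** Let $0<\varrho\le1/4$ and $p>R$, with $n$ arbitrary. For every $R$-step procedure of size $d$, there is a model in which $P(\mathcal M_*\subset S_R)\le Rd/(p-R)$. It has $R+1$ nonzero constant coefficients with absolute values in $[\varrho^R/2,1]$. It satisfies (C1) except that $\mathbf x\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1-2\varrho,1+2\varrho]$.

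## 4. Summary

Under (C1)–(C3), we found the signal threshold of $R$-step screening for each fixed $R$, up to powers of $\log n$. We also determined when finitely many steps achieve the unrestricted exponent. The lower bounds hold in any class containing our models. The upper bound uses the independent Gaussian design and knowledge of $s$ and $\alpha$. We have not optimized the logarithmic factors or treated $R$ growing with $n$.

## Appendices

We write $a\lesssim b$ if $a\le(\log n)^Cb$ for all large $n$, and $a\asymp b$ if $c\le a/b\le C$. By (C3), $\lambda\eta\to0$. We often use

$$b_t\ge\lambda\eta,\qquad b_t^{2\alpha+1}=\lambda\eta\,b_{t-1}^{2\alpha}.$$

### Appendix A: Some Technical Lemmas

We use three standard facts.

**(F1)** If $H$ is the size of the intersection of two independent uniform $m$-subsets of an $M$-set, then $Ee^{aH}\le\exp\{(m^2/M)(e^a-1)\}$. This follows from Hoeffding (1963, Theorem 4).

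**(F2)** An $N\times k$ matrix with independent isotropic sub-Gaussian rows has smallest singular value at least $\sqrt N-C\sqrt k-x$ with probability at least $1-2e^{-cx^2}$. Here $c$ and $C$ depend only on the sub-Gaussian norm. For independent standard normal entries, $C=1$ and $c=1/2$ (Vershynin, 2012, Theorem 5.39 and Corollary 5.35).

**(F3)** Let $Z_I\sim N(\mu_I,\sigma_I^2)$, $I\in B$, be independent with $\sigma_I\le1$. With probability at least $1-4e^{-x}$,

$$\Big|\sum_B(Z_I^2-\mu_I^2-\sigma_I^2)\Big|\le\frac12\sum_B\mu_I^2+C(\sqrt{|B|x}+x).$$

This combines Laurent and Massart (2000, Lemma 1) with the normal tail bound for the cross term.

**Lemma 1.** *Let $J$ be uniform on a finite set $T$, and let $\rho:[0,1]\to[-1/2,1/2]$ be an independent random function. Given $(J,\rho)$, observe $n$ independent copies of $(u,\zeta,(x_j)_{j\in T})$, where $u$ is uniform. Given $u$, the other variables are jointly normal with standard marginals, and their only nonzero correlation is $\operatorname{corr}(\zeta,x_J)=\rho(u)$. Then every estimator $\widehat{\mathcal M}\subset T$ of size at most $d$ satisfies*

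$$P(J\in\widehat{\mathcal M})\le(\Xi d/|T|)^{1/2},\qquad \Xi=E\Big\{\int_0^1\frac{du}{1-\rho\rho'}\Big\}^n,$$

*where $\rho'$ is an independent copy of $\rho$. Moreover:*

*(a) If $n\|\rho\|_2^2\le a$ almost surely, then $\log\Xi\le2a$.*

*(b) Suppose $\rho$ is supported on $m$ bins drawn uniformly without replacement from $M$ given bins of length $\ell\ge1/n$. Suppose its signs on these bins are independent fair signs, independent of the bins and of $|\rho|$. If $n\ell\rho^2\le\nu\le1$, then $\log\Xi\le12\nu^2m^2/M$.*

*Proof.* Let $P_0$ be the law with no correlation, and let $\Lambda_j$ be the likelihood ratio given $J=j$, averaged over $\rho$. For one standard normal pair, the likelihood ratios of correlations $a$ and $a'$ have inner product $1/(1-aa')$ under independence. Thus $E_0\Lambda_j^2=\Xi$. By the Cauchy–Schwarz inequality,

$$P(J\in\widehat{\mathcal M})=\frac1{|T|}\sum_jE_0\big[\Lambda_j1\{j\in\widehat{\mathcal M}\}\big]\le(\Xi d/|T|)^{1/2}.$$

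For $|x|\le1/4$, we have $(1-x)^{-1}\le1+x+2x^2\le1+2|x|$. This proves (a), and gives

$$\Xi\le E\exp\Big(n\int\rho\rho'+2n\int\rho^2\rho'^2\Big).$$

In (b), each bin common to $\rho$ and $\rho'$ contributes to the first term a fair sign times a number at most $\nu$. It contributes at most $2\nu^2/(n\ell)\le2\nu^2$ to the second. Averaging over the signs gives $\Xi\le Ee^{5\nu^2H/2}$, where $H$ counts the common bins. Now apply (F1) and $e^{5\nu^2/2}-1\le12\nu^2$. □

**Lemma 2.** *Fix the data and the seed of an $R$-step procedure, and partition $\mathcal M_*$ into $L_0,\dots,L_R$. For $j\in L_t$ with $t\ge1$, let $S^{(j)}$ be the output when only the predictors in*

$$\mathcal M_*^c\cup\{j\}\cup L_0\cup\dots\cup L_{t-2}$$

*may compete. If $S_R\cap L_R\ne\emptyset$, then $j\in S^{(j)}$ for some $j\in L_1\cup\dots\cup L_R$.*

*Proof.* Call an admission early if a member of some $L_t$ enters at a step numbered at most $t$. By assumption an early admission occurs. Let $i$ be the first step with one, say of $j\in L_t$ with $t\ge i$. Every predictor admitted before step $i$ lies in $\mathcal M_*^c\cup L_0\cup\dots\cup L_{i-2}$, so it may compete in the run defining $S^{(j)}$.

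Removing candidates that are not admitted does not change a step. The two runs therefore have the same history before step $i$. At step $i$, predictor $j$ has the same score and no additional competitors, so it is admitted in the restricted run. □

The next lemma connects the lower and upper bounds. Starting from $z_R=1$, define for $t=R,\dots,1$

$$A_t=\min(z_t,q),\qquad\gamma_t=\frac{2\alpha+A_t/2}{2\alpha+1},\qquad z_{t-1}=\frac{z_t-A_t/2}{\gamma_t}. \tag{A.1}$$

Then $A_R=\gamma_R=q$ and $z_{R-1}=(2\alpha+1)/(4\alpha)<q$. For $t<R$, we have $A_t=z_t$ and $0<z_{t-1}<z_t$. In all cases $A_t\le\gamma_t<1$. Put

$$\Gamma_0=1,\qquad\Gamma_t=\max\{b_t^{2\alpha+z_t},\ \lambda^{A_t/2}(\eta\Gamma_{t-1})^{\gamma_t}\}. \tag{A.2}$$

**Lemma 3.** *Under (C3), $\Gamma_R=\Psi_R\le s\Psi_*$. There are numbers $(\ell_t,w_t)$, $0\le t\le R$, with*

$$\ell_0=w_0=1,\qquad\ell_t/\ell_{t-1}\to0,\qquad\ell_t\le w_t\le w_{t-1},\qquad w_R\ell_R^{2\alpha}=\Psi_R,$$

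*such that for each $t\ge1$ the ratio $\nu_t=\ell_t^{2\alpha+1}/(\eta\ell_{t-1}^{2\alpha})$ satisfies one of*

$$\text{(i) } w_t=\ell_t\text{ and }\nu_t=\lambda;\qquad\text{(ii) }\nu_t\le1\text{ and }\nu_t^2w_t^2=\lambda\ell_tw_{t-1}.$$

*Proof.* For each $\tau\in\{0,\dots,R\}$, define a sequence as follows, writing $\tilde\ell_t=(\eta\ell_{t-1}^{2\alpha})^{1/(2\alpha+1)}$:

$$\begin{aligned}
&\ell_t=w_t=b_t&&(t\le\tau),\\
&\ell_t=\tilde\ell_t,\quad w_t=(\lambda w_{t-1}\ell_t)^{1/2}&&(\tau<t<R),\\
&\ell_R^{4\alpha+1}=\lambda\tilde\ell_R^{\,4\alpha+2}/w_{R-1},\quad w_R=w_{R-1}&&(\tau<R).
\end{aligned}$$

Let $H_t^\tau=w_t^{z_t}\ell_t^{2\alpha}$. For $t\le\tau$ this equals $b_t^{2\alpha+z_t}$. For $t>\tau$, substitution gives

$$H_t^\tau=\lambda^{A_t/2}w_{t-1}^{z_t-A_t/2}\,\tilde\ell_t^{\,2\alpha+A_t/2}=\lambda^{A_t/2}(\eta H_{t-1}^\tau)^{\gamma_t}. \tag{A.3}$$

Hence $\Gamma_t=\max_\tau H_t^\tau$. By induction, for $0\le k<R-\tau$,

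$$\ell_{\tau+k}=b_\tau(\eta/b_\tau)^{1-r^k},\qquad w_{\tau+k}=b_\tau\lambda^{1-2^{-k}}(\eta/b_\tau)^{\omega_k}.$$

Inserting these into (A.3) yields $H_R^\tau=b_\tau^{2\alpha+1}(\eta/b_\tau)^{E_{R-\tau}}\lambda^{G_{R-\tau}}$, which also holds for $\tau=R$. Thus $\Gamma_R=\Psi_R$. Since $\lambda\eta\le1$, (A.2) gives $\Gamma_t\le1$ for every $t$. It follows that $\Gamma_R\le\max\{\lambda\eta,(\sqrt\lambda\eta)^q\}\le s\Psi_*$.

Now take the largest $\tau$ maximizing $H_R^\tau$. If $\tau<R$, we claim that $w_\tau>\lambda\tilde\ell_{\tau+1}$. Otherwise, for $t=\tau+1$, (A.3) gives

$$H_t^\tau\le\lambda^{z_t}\tilde\ell_t^{\,2\alpha+z_t}\le b_t^{2\alpha+z_t}=H_t^{\tau+1}.$$

Here we used $b_t^{2\alpha+1}=\lambda\tilde\ell_t^{\,2\alpha+1}$ and $z_t\le(2\alpha+z_t)/(2\alpha+1)$. Later steps apply the same increasing maps to both sequences, so $H_R^\tau\le H_R^{\tau+1}$, a contradiction.

We have $b_t/b_{t-1}\to0$. For $t>\tau$, also $\tilde\ell_t/\ell_{t-1}\to0$, because this ratio is a positive power of $\eta/b_\tau\le1/\lambda$. Induction from the claim now gives $w_{t-1}\ge\lambda\tilde\ell_t$ for all $t>\tau$. Therefore $\ell_t\le\tilde\ell_t\le w_t\le w_{t-1}$ for these $t$. The definitions give (i) for $t\le\tau$ and (ii) for $t>\tau$. □

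Call a bin of length $\ell$ *good* for $f$ if $|f|\ge\ell^\alpha$ throughout it. A continuous $f$ has constant sign on a good bin. Let $K_0$ be the smallest power of two with $K_0\ge2\alpha$, and put $K=2K_0^\alpha$.

**Lemma 4.** *If $f\in\mathcal H$ has $m$ good bins of length $\ell\le1/K_0$, then $\{|f|>K\ell^\alpha\}$ has measure at most $K_0m\ell$.*

*Proof.* Consider a bin of length $K_0\ell$ that contains no good bin of length $\ell$. From alternate sub-bins choose $\alpha$ points, at least $\ell$ apart, where $|f|<\ell^\alpha$. Lagrange interpolation with its remainder gives $|f|\le\alpha K_0^{\alpha-1}\ell^\alpha+(K_0\ell)^\alpha\le K\ell^\alpha$ on the whole bin. At most $m$ bins of length $K_0\ell$ are not of this kind. □

**Lemma 5.** *Assume (C1)–(C3) and $|\mathcal M_*|\le s$. Consider step $t$ of the procedure with score (2.2), conditionally on the earlier subsamples, and suppose $S_{t-1}\subset\mathcal M_*$. Put*

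$$V=\sum_{j\notin S_{t-1}}\beta_j^2,\qquad Y=\lambda\big(v_*+\|V\|_\infty/n\big),\qquad F=v_*+\|V\|_{1/z_{t-1}}/n .$$

*With probability $1-o(1)$, uniformly, no inactive predictor has a positive score, and every $j\notin S_{t-1}$ with a nonpositive score satisfies*

$$\|\beta_j^2\|_\infty\lesssim Y^r,\qquad\|\beta_j^2\|_{1/z_t}\lesssim Y^{(2\alpha+z_t)/(2\alpha+1)}+\lambda^{A_t/2}F^{\gamma_t}.$$

*Proof.* Abbreviate $(z_t,z_{t-1},A_t,\gamma_t)$ to $(z,z',A,\gamma)$. By Chernoff's bound, with probability $1-o(1)$ every bin $I$ of length at least $\min(h,\ell_*)$ contains $n_I\asymp n|I|$ points of each of the two subsamples. All further events below also have probability $1-o(1)$.

*Step 1. The residual variance.* Fix a bin $I$ of length $h$. Let $\mathbf P(u)$ be a basis of the polynomials of degree less than $\alpha$, orthonormal for the uniform law on $I$. Then $|\mathbf P|\le C$. Taylor's theorem gives vectors $\vartheta_j$ with $|\beta_j-\vartheta_j^T\mathbf P|\le h^\alpha$ on $I$. Let $\bar V$ be obtained by averaging $V$ over each bin of length $h$. Since $|\mathbf P|\le C$,

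$$\sup_IV\le C(\bar V|_I+sh^{2\alpha}).$$

On $I$, write $y_i=\sum_{j\in S_{t-1}}x_{ij}\vartheta_j^T\mathbf P(u_i)+\varepsilon_i'$. Given $u_i$, the error $\varepsilon_i'$ is centered normal with variance at most $1+V(u_i)+sh^{2\alpha}$. Hence $\varepsilon_i'^2\lesssim1+sh^{2\alpha}+\bar V(u_i)$ for all $i$.

Given bin membership, the regressors $\mathbf x_{i,S_{t-1}}\otimes\mathbf P(u_i)$ are independent, isotropic and sub-Gaussian with bounded norm. Their dimension is at most $\alpha s$, while $n_I\ge cs\log^2n$. By (F2), the Gram matrix in every bin is at least $n_I/4$ times the identity. Least squares is a projection, so $\sum_j|\hat\vartheta_j-\vartheta_j|^2\le4\max_{u_i\in I}\varepsilon_i'^2$.

Condition on the fit. Given $u$, a new residual is centered normal with variance

$$v(u)=1+V(u)+\sum_{j\in S_{t-1}}(\hat\beta_j-\beta_j)^2(u),\qquad 1\le v\lesssim nv_*+\bar V .$$

Write $e_i=v(u_i)^{1/2}\zeta_i$. The $\zeta_i$ are independent standard normal variables, independent of the $u_i$. Thus $\max\zeta_i^2\le C\log n$, and $\sum_{u_i\in I}\zeta_i^2\ge cn|I|$ whenever $|I|\ge\ell_*$.

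For a bin of length $\ell\ge\ell_*$, put $\bar Q_I=Q_I/(n^2\ell)$. The bin counts give $\bar Q_I\lesssim v_*+(n\ell)^{-1}\int_I\bar V$. Rank the bins of length $\ell$ by decreasing $Q_I$. Average the last bound over the first $M$ bins, and use Hölder's inequality with $\|\bar V\|_{1/z'}\le\|V\|_{1/z'}$. We obtain

$$\bar Q_I\lesssim Y/\lambda\ \text{ for all }I,\qquad\bar Q_I\lesssim F(M\ell)^{-z'}\ \text{ if $I$ has rank at least }M. \tag{A.4}$$

*Step 2. The scores.* Condition also on all $(u_i,e_i)$, and fix $j\notin S_{t-1}$. The covariance of $x_{ij}$ and $e_i$ given $u_i$ is $\beta_j(u_i)$. For bins of one length, the $Z_{jI}$ are therefore independent $N(\mu_I,\sigma_I^2)$, with

$$\mu_I=Q_I^{-1/2}\sum_{u_i\in I}\beta_j(u_i)\zeta_i^2,\qquad1-\sigma_I^2=Q_I^{-1}\sum_{u_i\in I}\beta_j^2(u_i)\zeta_i^2 .$$

For large $n$, $|\mathcal C|\le n^\lambda$. Hence (F3) with $x=2\lambda\log n$ holds for all $j$ and $B\in\mathcal C$ simultaneously. Inactive predictors have $\mu_I=0$ and $\sigma_I=1$, so their scores are negative. A nonpositive score implies

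$$\sum_B\mu_I^2\lesssim\sqrt{|B|\lambda}+\lambda+\sum_B(1-\sigma_I^2),\qquad B\in\mathcal C .$$

Taking singletons gives $\mu_I^2\lesssim\lambda$.

To remove the last sum, consider a bin of length $\ell_*$. If $\sup_I|\beta_j|\le2\ell_*$, then $1-\sigma_I^2\le4\ell_*^2$, because $v\ge1$. Otherwise, since $|\beta_j'|\le1$, the function $\beta_j$ has constant sign on $I$ and varies by a factor of at most two. In that case

$$1-\sigma_I^2\le4\mu_I^2\Big/\sum_{u_i\in I}\zeta_i^2\lesssim\lambda n^{-1/2}.$$

For a longer bin, $1-\sigma_I^2$ is a weighted average of its values on these shortest bins. As $|B|\le2\sqrt n$, we conclude that

$$\sum_B\mu_I^2\lesssim\sqrt{|B|\lambda}+\lambda,\qquad B\in\mathcal C. \tag{A.5}$$

*Step 3. Counting good bins.* A good bin for $\beta_j$ of length $\ell\ge\ell_*$ has $\mu_I^2\ge c\ell^{2\alpha+1}/\bar Q_I$. Fix $\ell$ and a power of two $M\le1/\ell$. Suppose that $m\ge1$ good bins have ranks in $[M,2M)$, so that $m\le M$.

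If $m\le\lambda$, these bins form a member of $\mathcal C$. Then (A.4) and (A.5) give $m\ell^{2\alpha+1}\lesssim Y$, and

$$(m\ell)^z\ell^{2\alpha}\le(m\ell^{2\alpha+1})^{(2\alpha+z)/(2\alpha+1)}\lesssim Y^{(2\alpha+z)/(2\alpha+1)}. \tag{A.6}$$

If $m>\lambda$, put $a=M\ell$ and $W=Fa^{-z'}/\ell^{2\alpha+1}$. Applying (A.5) to $\lfloor\lambda\rfloor$ of these good bins gives $1\lesssim W$. Applying it to the first $\min(2M,1/\ell)$ bins gives $m\ell\lesssim W(\lambda a\ell)^{1/2}$. Also $m\ell\le a$. Since $A\le z$ and $A\le\gamma$,

$$(m\ell)^z\ell^{2\alpha}\lesssim a^{z-A}\{W(\lambda a\ell)^{1/2}\}^AW^{\gamma-A}\ell^{2\alpha}=\lambda^{A/2}F^\gamma. \tag{A.7}$$

The powers of $a$ and $\ell$ cancel by (A.1).

Finally, summing over dyadic lengths,

$$\beta_j^2\le K^2\ell_*^{2\alpha}+\sum_{\ell_*\le\ell\le1/K_0}K^2(2\ell)^{2\alpha}\,1\{|\beta_j|>K\ell^\alpha\}.$$

The first term is negligible because $\ell_*^{2\alpha}\le1/n\le Y$. There are $O(\log^2n)$ pairs $(\ell,M)$. Lemma 4, the triangle inequality, (A.6) and (A.7) give the bound on $\|\beta_j^2\|_{1/z}$. Any good bin satisfies $\ell^{2\alpha+1}\lesssim Y$ by the singleton case of (A.5), which gives the bound on $\|\beta_j^2\|_\infty$. □

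### Appendix B: Proofs of the Main Results

Fix a smooth $\phi$ with $0\le\phi\le1$, compact support in $(0,1)$, and $\phi=1$ on $[1/4,3/4]$. Let $\phi_I$ be its copy rescaled to the interval $I$, with the same height.

**Proof of Theorem 1.**

*Step 1. Construct the nested sets.* Take $(\ell_t,w_t)$ from Lemma 3, and let $\bar\ell_t\in(\ell_t/2,\ell_t]$ be dyadic. Generation $0$ is the single bin $[0,1]$, and $m_0=1$. For large $n$, the middle halves of the bins of generation $t-1$ split into

$$M_t=m_{t-1}\bar\ell_{t-1}/(2\bar\ell_t)$$

bins of length $\bar\ell_t$. Generation $t$ is a uniformly chosen subset of $m_t=\min(M_t,\lfloor w_t/\ell_t\rfloor)$ of these. Since $\ell_t\le w_t\le w_{t-1}$, induction gives $m_t\asymp w_t/\ell_t$ and $M_t\asymp w_{t-1}/\ell_t$.

*Step 2. Construct the coefficients.* Let $a_t=c_0^{t+1}\bar\ell_t^\alpha$, for a small constant $c_0\le1/2$. Put $g_0\equiv a_0$ and $g_{R+1}\equiv0$. For $1\le t\le R$, put $g_t=a_t\sum_I\phi_I$, the sum being over generation $t$. Define

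$$f_t=\pm(g_t^2-g_{t+1}^2)^{1/2},\qquad0\le t\le R,$$

with an independent fair sign on each bin of generation $t$. Then

$$\sum_{t'\ge t}f_{t'}^2=g_t^2. \tag{B.1}$$

Because of this identity, the residual variance will not reveal where later generations lie.

Outside generation $t+1$, we have $f_t=\pm g_t$. On a bin $I$ of generation $t+1$,

$$f_t=\pm a_t\{1-(a_{t+1}/a_t)^2\phi_I^2\}^{1/2},$$

whose derivative of order $1\le l\le\alpha$ is at most $Ca_{t+1}\bar\ell_{t+1}^{-l}\le Cc_0$ in absolute value. The pieces join smoothly, so $f_t\in\mathcal H$ for small $c_0$. Moreover,

$$\|f_t\|_2^2\ge\tfrac38a_t^2m_t\bar\ell_t\asymp w_t\ell_t^{2\alpha}\ge\Psi_R .$$

Let $k=\lfloor s/(R+1)\rfloor$, so that $k\asymp s$. Independently of the functions, choose disjoint $k$-subsets $L_0,\dots,L_R$ of $\{1,\dots,p\}$ uniformly. Set $\beta_j=f_t$ for $j\in L_t$, and $\beta_j=0$ elsewhere. This is a prior on $\Theta(s,c\Psi_R)$.

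*Step 3. Bound the probability of success.* Fix $t\ge1$, choose $J$ uniformly from $L_t$, and put $T=\mathcal M_*^c\cup\{J\}$. Condition on $T$, the seed and generations $0,\dots,t-1$. Condition also on the sets $L_0,\dots,L_{t-2}$, their columns and the functions $f_0,\dots,f_{t-2}$. Then $J$ is uniform on $T$ and independent of $f_t$. Generation $t$, its signs and the later generations keep their prior law given generation $t-1$.

Define

$$\zeta_i=\frac{y_i-\sum_{t'\le t-2}f_{t'}(u_i)\sum_{j\in L_{t'}}x_{ij}}{\{1+kg_{t-1}^2(u_i)\}^{1/2}} .$$

By (B.1), the data $(u_i,\zeta_i,(x_{ij})_{j\in T})$ follow the model of Lemma 1 with

$$\rho=f_t/(1+kg_{t-1}^2)^{1/2}.$$

Under the conditioning, $y_i$ is a known function of $(u_i,\zeta_i)$. The restricted output $S^{(J)}$ of Lemma 2 is therefore a function of these data.

On the support of $f_t$, we have $g_{t-1}=a_{t-1}$. Hence $\rho^2\le a_t^2/(ka_{t-1}^2)\le1/4$ and $n\bar\ell_t\rho^2\le Cc_0^2\nu_t$, with $C$ not depending on $c_0$. In case (i) of Lemma 3, $m_t=1$, and Lemma 1(a) gives $\log\Xi\le Cc_0^2\lambda$. In case (ii), $n\bar\ell_t\ge1$ for large $n$, because $\ell_t^{2\alpha}\ge\Psi_R\ge1/n$. Lemma 1(b) then gives

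$$\log\Xi\le Cc_0^4\,\nu_t^2w_t^2/(\ell_tw_{t-1})=Cc_0^4\lambda .$$

Choose $c_0$ so that $\Xi\le p^{1/4}$ in both cases. As $|T|\ge p/2$, we get $P(J\in S^{(J)})\le\sqrt{2d}\,p^{-3/8}$. Lemma 2 and a union bound over the $Rk\le s$ members of $L_1,\dots,L_R$ finish the proof. □

**Proof of Theorem 2.** We have

$$\Psi_*\le\lambda/n+(\lambda\eta)^{2\alpha+1}+(\sqrt\lambda/n)^q+(\sqrt\lambda\,\eta^{2\alpha+1})^q .$$

It suffices to treat the largest term, up to powers of $\log n$.

*Step 1. The first term.* Take one active predictor, uniformly located, with constant coefficient $\{\lambda/(8n)\}^{1/2}$. Standardize $y$. Lemma 1(a) gives $\Xi\le p^{1/4}$, so the probability of success tends to zero.

*Step 2. The second term.* Let $w=\lambda\eta/\log^2n$. Choose $\mathcal M_*$ uniformly among the $s$-subsets, and give each member the coefficient $cw^\alpha\phi_{[0,w]}$. Its squared norm is of order $w^{2\alpha+1}$. The mutual information $\mathcal I$ between $\mathcal M_*$ and the data satisfies

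$$\mathcal I\le\tfrac n2E\log\operatorname{var}(y\mid u)\le\tfrac12nw\log(1+s)=o(s\lambda).$$

If the data were independent of $\mathcal M_*$, success would have probability at most $(d/p)^s$. The data processing inequality therefore gives

$$P(\mathcal M_*\subset\widehat{\mathcal M})\le\frac{\mathcal I+\log2}{s\log(p/d)}\to0 .$$

*Step 3. The third term and an auxiliary model.* Let $x$ be $1/n$ or $\eta^{2\alpha+1}/\log n$. We may assume $(\sqrt\lambda x)^q\ge\max(\lambda x,1/n)$, since otherwise Steps 1 and 2 cover the corresponding term. Let $\ell$ be the largest dyadic length not exceeding $(\lambda x^2)^{1/(4\alpha+1)}$. The assumption implies $1/n\le\ell\le1/\lambda$ for large $n$.

Let $U$ be a union of bins of length $\ell$ with measure at least $1/2$. Let $v_0\ge1$ be a known function with $v_0\ge cnx$ on $U$. Consider

$$y'=f(u)x_J+v_0(u)^{1/2}\varepsilon,\qquad f=c_0\ell^\alpha\sum_{I\subset U,\,|I|=\ell}\pm\phi_I, \tag{B.2}$$

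with independent fair signs, and with $J$ uniform on at least $p/2$ labels. For small $c_0$, we have $f\in\mathcal H$ and $\|f\|_2^2\asymp(\sqrt\lambda x)^q$.

Since $f^2$ is not random, $y'$ can be standardized, giving $\rho=f/(v_0+f^2)^{1/2}$. Then $n\ell\rho^2\le Cc_0^2\sqrt{\lambda\ell}$. Lemma 1(b) with $m=M\le1/\ell$ gives $\Xi\le p^{1/4}$ for small $c_0$. Thus every list of size $d$ contains $J$ with probability $o(1)$. Taking $x=1/n$, $v_0=1$ and $U=[0,1]$ handles the third term.

*Step 4. The fourth term.* We may assume $\eta^{2\alpha+1}\ge1/n$, so that $s\ge n^{2/3}$. Let $k=s-1$, and let $h_0$ be dyadic with $k/16<nh_0\le k/8$. Put $\varsigma=ch_0^\alpha/\sqrt{\log n}$. For $j\le k$, set

$$\beta_j=\tfrac12+\varsigma\sum_{|I|=h_0}N_{jI}\phi_I,$$

with independent standard normal $N_{jI}$. There are at most $16n$ of these variables. For small $c$, with probability $1-o(1)$ all these functions lie in $\mathcal H$ and are at least $1/4$.

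Define $v_0=1+(k\varsigma^2/16)\sum_{|I|=h_0}\phi_I^2$, and let $U$ be the union of the middle halves of the bins of length $h_0$. With $x=\eta^{2\alpha+1}/\log n$, we have $v_0\ge cnx$ on $U$. Also $(\ell/h_0)^{4\alpha+1}\le C\lambda\eta\to0$, so Step 3 applies. Give the coefficient $f$ of (B.2) to one predictor $J$, uniform on $\{k+1,\dots,p\}$.

For a bin $I$ of length $h_0$, let $\mathbf X_I$ be the matrix of the first $k$ predictors for the observations in $I$. By Chernoff's bound and (F2), with probability $1-o(1)$ every such bin has at most $k/4$ observations and every $\mathbf X_I\mathbf X_I^T$ has smallest eigenvalue at least $k/16$.

Integrate out the $N_{jI}$, and let $D_I=\operatorname{diag}\{\phi_I(u_i):u_i\in I\}$. Given the index values, the predictors, $J$ and $f$, the vector with entries $y_i-\frac12\sum_{j\le k}x_{ij}-f(u_i)x_{iJ}$ is centered normal. Its covariance is block diagonal, and on the event above the blocks satisfy

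$$\mathrm{Id}+\varsigma^2D_I\mathbf X_I\mathbf X_I^TD_I\succeq\operatorname{diag}\{v_0(u_i):u_i\in I\}.$$

On this event the full data can be simulated from (B.2) without knowing $J$ or $f$. One generates the first $k$ columns, and adds to $y'$ both $\frac12\sum_{j\le k}X_j$ and a normal vector with the missing covariance. Step 3 thus gives $P(J\in\widehat{\mathcal M})=o(1)$. Conditioning the prior on membership in the model class, an event of probability $1-o(1)$, completes the proof. □

**Proof of Theorem 3.** Apply Lemma 5 at each of the $R$ steps. With probability $1-o(1)$, only active predictors receive positive scores. Since $s\le d$, all predictors with positive scores are admitted.

Let $U_t$ and $D_t$ be the maxima of $\|\beta_j^2\|_\infty$ and $\|\beta_j^2\|_{1/z_t}$ over $j\notin S_t$. Put $Y_t=\lambda(v_*+\eta U_{t-1})$ and $F_t=v_*+\eta D_{t-1}$. By the triangle inequality, these bound $Y$ and $F$ in Lemma 5. We show by induction that

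$$Y_t\lesssim\lambda/n+b_t^{2\alpha+1},\qquad F_t\lesssim v_*+\eta\Gamma_{t-1}. \tag{B.3}$$

Both bounds hold for $t=1$, since $U_0,D_0\le1$. Suppose they hold for $t$. Lemma 5 gives

$$Y_{t+1}\lesssim\lambda v_*+\lambda\eta(\lambda/n)^r+\lambda\eta b_t^{2\alpha}.$$

Each of the first two terms is at most $\lambda/n+(\lambda\eta)^{2\alpha+1}$, the second by Young's inequality. The last equals $b_{t+1}^{2\alpha+1}$. This proves the first bound for $t+1$.

Lemma 5 and (A.2) also give

$$D_t\lesssim\Gamma_t+\lambda^{A_t/2}v_*^{\gamma_t}+(\lambda/n)^{(2\alpha+z_t)/(2\alpha+1)}\,1\{\lambda/n>b_t^{2\alpha+1}\}. \tag{B.4}$$

Because $v_*^{1-\gamma_t}\ge\eta^{1-A_t/2}$, the second term multiplied by $\eta$ is at most $(\lambda\eta)^{A_t/2}v_*\le v_*$. When the third term is present, $\lambda\eta\le(\lambda/n)^{1-r}$, so that term multiplied by $\eta$ is at most $\eta(\lambda/n)^r\le1/n$. Hence $F_{t+1}\lesssim v_*+\eta\Gamma_t$, and (B.3) follows.

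At $t=R$, (B.4) and Lemma 3 give $\|\beta_j\|_2^2\lesssim\Psi_R+\Psi_*$ for every $j\notin S_R$. If the constant $C$ in the theorem is large enough, no active predictor satisfies this bound. Thus $S_R=\mathcal M_*$. □

**Proof of Corollary 1.** (a) When $\xi=0$, setting $\lambda=1$ does not change the exponent of $\Psi_R$. With $\lambda=1$, the sequences in Lemma 3 satisfy $w_\tau=b_\tau\ge b_{\tau+1}=\tilde\ell_{\tau+1}$. Then (A.3) gives $H_{\tau+1}^\tau\ge H_{\tau+1}^{\tau+1}$, and hence $H_R^\tau\ge H_R^{\tau+1}$. The maximum is $H_R^0=\eta^{E_R}$.

(b) Write $\Psi_R=n^{-\psi_R+o(1)}$, so that $\kappa_R=\min(\kappa_*,\psi_R)$. The term $t=0$ in (2.3) gives $\psi_R\le(1-r^R)\bar\kappa<\bar\kappa$. As $\kappa_*\le\bar\kappa$, it remains to show that $\liminf_R\psi_R\ge\bar\kappa$.

The sequence $E_t$ increases to $2\alpha+1$. Also $G_t\le\min(1,E_t)$, since $G_1=q/2$, $E_1=q$ and $E_2\ge q(1+r)>1$. Ignore changes in exponents that vanish uniformly as $R\to\infty$. For $t\le R/2$, we may replace $b_{R-t}$ by $\lambda\eta$, and the term in (2.3) becomes $(\lambda\eta)^{2\alpha+1}\lambda^{G_t-E_t}$. For $t>R/2$, we may replace $E_t$ by $2\alpha+1$, and the term becomes $\eta^{2\alpha+1}\lambda^{G_t}$. Both are at most $(\lambda\eta)^{2\alpha+1}=n^{-\bar\kappa+o(1)}$. □

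**Proof of Example 3.** Choose distinct labels $j_0,\dots,j_R$ uniformly. Give these predictors the tridiagonal covariance matrix $\Sigma_0$ with unit diagonal and adjacent entries $\varrho$. Let all other predictors be independent standard normal with zero coefficients. The eigenvalues lie in the stated interval.

Take $(\beta_{j_0},\dots,\beta_{j_R})^T=\frac12\Sigma_0^{-1}(1,0,\dots,0)^T$. Since $\|\Sigma_0^{-1}\|\le2$, we have $|\beta_{j_t}|\le1$. In the Neumann series for $(\Sigma_0^{-1})_{t0}$, all nonzero terms have the same sign and the first is $(-\varrho)^t$. Hence $|\beta_{j_t}|\ge\varrho^t/2$.

For $t\ge1$, the variable $x_{j_t}$ is uncorrelated with $y,x_{j_0},\dots,x_{j_{t-2}}$, and so is independent of them. Given $T=\mathcal M_*^c\cup\{j_t\}$ and $j_0,\dots,j_{t-2}$, the label $j_t$ is therefore uniform on $T$ and independent of the data used by $S^{(j_t)}$. Thus $P(j_t\in S^{(j_t)})\le d/(p-R)$. Lemma 2 with $L_t=\{j_t\}$ bounds the average probability of success by $Rd/(p-R)$, so some choice of labels satisfies the same bound. □
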